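# The Worst-Case Error of Degree-Corrected Spectral Clustering: a Sharp Spectral Analysis and Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Degree-corrected spectral clustering (DCSC) is designed for graphs with heterogeneous degrees. Li et al. recently stated a model-free bound on its error, but that bound exceeds the number of nodes unless the graph is almost regular and the correction is almost zero. We prove a bound that holds for arbitrary degrees and node-wise corrections. Suppose that the $K$-th eigenvalue of the regularized Laplacian is at least $\lambda$, and that the $(K+1)$-th eigenvalue of the unregularized one is at most $\nu\in(0,\lambda)$. For clusters of comparable volume and average conductance $\bar\phi\to0$, regularized spectral clustering mis-clusters at most a fraction
$$\exp\Big(-(2-o(1))\sqrt{\operatorname{arccosh}(\lambda/\nu)\,\ln(1/\bar\phi)}\Big)$$
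of the volume, uniformly in $K$. This rate is optimal, including the constant 2. The analysis covers ISC and ASCENT with one additional term, which we show to be necessary. Finally, clipping the corrections node by node makes the rate polynomial.

## 1. Introduction

Graph clustering asks for a partition of the nodes into $K$ groups with few edges between them. Spectral clustering (SC) embeds the nodes with leading eigenvectors of a graph Laplacian, normalizes the embedding, and runs $K$Means. NJW [2] uses the matrix $D^{-1/2}AD^{-1/2}$. Degree-corrected spectral clustering (DCSC) first adds a correction $\tau$ to the degrees. Among DCSC methods, RSC [3] keeps $K$ eigenvectors and by default takes $\tau$ to be the average degree $\bar d$. ISC [4] keeps $K+1$ reweighted eigenvectors, and ASCENT [1] is ISC with node-wise corrections.

**Related Analysis for the Error of DCSC.** Most guarantees for DCSC assume a random graph model [3–6]. Li et al. [1] instead compare the output with a partition of minimal average conductance $\bar\phi_K(G)$. Their main theorem states that the set $\mathcal M$ of nodes mis-clustered by ISC satisfies
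$$|\mathcal M|\le160(1+\alpha)(1+\lambda_1)^2\,\frac{K\mu_{\max}}{d_{\min}}\cdot\frac{1-\tilde d\,(1-\bar\phi_K(G))}{1-\lambda_{K+2}},\qquad \tilde d:=\frac{d_{\min}}{d_{\max}+\tau}.\tag{1}$$
Here $\alpha$ is the approximation ratio of $K$Means, $\mu_{\max}$ is the largest cluster volume, and $\lambda_k$ are the regularized eigenvalues. Their version for RSC has $640$ in place of $160(1+\lambda_1)^2$ and $\lambda_{K+1}$ in place of $\lambda_{K+2}$.

On a graph with $N$ nodes, the right side of (1) is at least $160(1-\tilde d)N$. It is thus informative only if $d_{\max}+\tau<1.01\,d_{\min}$, which never holds for the default corrections of RSC and ISC. Moreover, both versions fail as stated on some regular graphs (Proposition 6.2).

**Present Analysis & Extension.** We compare the eigenvectors with the *Perron vectors of the clusters*, rather than with their indicators. This removes the term $1-\tilde d$. The new difficulty is that Perron vectors can have tiny entries, at which row normalization magnifies errors. We control these entries sharply and answer three questions.

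- **Q1**: Does the error of DCSC vanish with the conductance when degrees are arbitrary?
- **Q2**: Can node-wise corrections give a better rate than the default constant correction?
- **Q3**: What is the exact worst-case rate?

**Table 1.** Model-free bounds for balanced clusters, with fixed $\alpha$, spectral gaps and ratio $\tau/\bar d$.

| Analysis | Method | Mis-clustered fraction of the volume |
|---|---|---|
| Mizutani [8], Macgregor and Sun [9] | vanilla SC | $O(\bar\phi)$ or $O(\phi_{\max})$ |
| Li et al. [1], as stated | DCSC | $O(\bar\phi+1-\tilde d)$ |
| Theorems 4.5 and 6.1 | RSC | $\exp(-(2+o(1))\sqrt{\operatorname{arccosh}(\lambda/\nu)\ln(1/\bar\phi)})$, tight |
| Proposition 5.1 | clipped RSC | $\bar\phi^{\,\Omega(1)}$ |

Section 2 discusses related work and Section 3 fixes notation. Section 4 contains the analysis, Section 5 the extension, and Section 6 the lower bounds. Section 7 concludes. Longer proofs are in the appendices.

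## 2. Related Work

### 2.1. Analyses of (Degree-Corrected) Spectral Clustering

The route from a structure theorem through the $K$Means cost to an error bound is due to Peng, Sun and Zanetti [7]. We use Mizutani's normalization inequality [8] and the nearest-center map of Macgregor and Sun [9]. Tyler and Zanetti [10] prove structure theorems for more general matrices. Our explicit bound, Theorem 4.5(i), is a short variation on these arguments and on [1]. The main contributions are Theorem 4.5(ii) and its optimality.

Qin and Rohe [3] observed that short rows govern the error of RSC, and their blockmodel bound contains the shortest row length as a parameter. We bound the distribution of row lengths from the spectrum and the total correction. Zhang and Rohe [11] explain why regularization helps on graphs with many dangling trees, a regime different from ours.

### 2.2. Tail Estimates for Eigenvectors

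Gluch et al. [12] bound the *large* entries of eigenvectors of regular clusterable graphs. We also need to bound the *small* entries, without regularity. We borrow two classical devices. One is to test an eigenvalue equation against a power of its solution, as in Moser iteration and the Stroock–Varopoulos inequality. The other is the exponential test function of Agmon and Brooks; see [13, 14] for graph versions. The forms we need are proved below.

## 3. Problem Statements & Preliminaries

Let $G=(V,E)$ be a simple graph with $N$ nodes, adjacency matrix $A$, degrees $d_i\ge1$ and $D=\operatorname{diag}(d_i)$. Let $2\le K\le N-2$. Given corrections $\tau_i\ge0$, put $w_i=d_i+\tau_i$ and $W=\operatorname{diag}(w_i)$. We write $\mu(S)$, $\tau(S)$ and $w(S)$ for the sums of $d_i$, $\tau_i$ and $w_i$ over $S$. Define
$$L=W^{-1/2}AW^{-1/2},\qquad L_0=D^{-1/2}AD^{-1/2},$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\nu_1\ge\nu_2\ge\cdots$, respectively. Note that $|\lambda_k|\le\lambda_1\le1$. Let $u_k$ be orthonormal eigenvectors of $L$, and set $U=[u_1,\dots,u_K]$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$. Define $U_0$ likewise from $L_0$.

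The **spectral embedding** is $F=U$ for RSC and $F=[U\Lambda,\lambda_{K+1}u_{K+1}]$ for ISC. We allow node-wise corrections in both, so NJW and ASCENT are included. The rows $F_i$ are normalized to $\tilde F_i$, where $\tilde x=x/\|x\|$ and $\tilde0=0$. By the triangle inequality (cf. [8, Lemma 1]),
$$\|\tilde x-\tilde y\|\le2\|x-y\|/\|y\|\qquad(y\ne0).\tag{2}$$

**Definition 3.1 (Average Conductance).** For a partition $(S_1,\dots,S_K)$, put $\mu_r=\mu(S_r)$, $\phi_r=|E(S_r,V\setminus S_r)|/\mu_r$ and $\bar\phi=\frac1K\sum_r\phi_r$. The partition is **optimal** if $\bar\phi$ equals its minimum $\bar\phi_K(G)$.

The unit vector $\bar g_r=D^{1/2}\mathbf 1_{S_r}/\sqrt{\mu_r}$ satisfies $\bar g_r^T(I-L_0)\bar g_r=\phi_r$. Expanding it in eigenvectors gives, as in [7],
$$\|(I-U_0U_0^T)\bar g_r\|^2\le\phi_r/(1-\nu_{K+1}).\tag{3}$$

**Definition 3.2 (Clustering Cost, [1, 7]).** The cost of a partition $(C_1,\dots,C_K)$ is the minimum of $\sum_k\sum_{i\in C_k}d_i\|\tilde F_i-c_k\|^2$ over centers $c_k$. The algorithm returns a partition whose cost is at most $\alpha$ times the least possible. The **mis-clustered set** is $\mathcal M=\bigcup_r(S_r\setminus C_r)$, with the $C_r$ numbered to minimize its volume.

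**Definition 3.3 (Reference System).** A reference system with separation $\sigma\in(0,2]$ consists of a set $\mathcal G\subseteq[K]$ and points $p_r$, $r\in\mathcal G$, at pairwise distance at least $\sigma$. The points may lie in any Euclidean space containing the embedding. The **error** of the system is
$$\mathcal E=\sum_{r\in\mathcal G}\sum_{i\in S_r}d_i\|\tilde F_i-p_r\|^2+\sum_{r\notin\mathcal G}\mu_r.$$

**Definition 3.4 (Mixed Gap).** For $0<\nu<\lambda\le1$, the corrected graph has a **$(\lambda,\nu)$-gap** if $\lambda_K\ge\lambda$ and $\nu_{K+1}\le\nu$.

This property can be checked from the two spectra without knowing the clusters.

## 4. Proposed Analysis on the Error of DCSC: A Perron View

### 4.1. Basic Theoretical Analysis

Fix any partition $(S_1,\dots,S_K)$, for instance an optimal one. We use two measures of its quality. With $\bar\gamma=\frac1K\sum_r(1-\phi_r)\mu_r/w(S_r)$, the first is
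$$\Psi=\frac{\lambda_1-\bar\gamma}{\lambda_1-\lambda_{K+1}}\ \text{ for RSC},\qquad \Psi=\frac{\lambda_1-\bar\gamma}{\lambda_1-\max\{\lambda_{K+2},0\}}+\frac{\lambda_{K+1}^2}{2K\lambda_1^2}\ \text{ for ISC}.$$
We set $\Psi=\infty$ if a denominator vanishes. The second is $\omega_b(\varepsilon)$, where
$$\omega_b(x)=\exp\big(-2\sqrt{b\ln(1/x)}\big),\qquad \varepsilon=\begin{cases}\bar\phi&\text{for RSC},\\ \min\{1,\bar\phi+|\lambda_{K+1}|/\sqrt K\}&\text{for ISC},\end{cases}$$
and $\omega_b(0)=0$.

Whenever a $(\lambda,\nu)$-gap is assumed, we fix $0<b<\operatorname{arccosh}(\lambda/\nu)$. We then choose $\bar\nu>\nu$, $\bar\lambda<\lambda$ and $\bar b>b$ with $\bar\nu\cosh\bar b<\bar\lambda$, and take
$$a=\operatorname{arccosh}(1/\bar\nu),\qquad\theta=\bar b/a\in(0,1),\qquad a_0\in(b/\theta,\,a).$$
The notation $\lesssim$ hides factors that depend only on $(\lambda,\nu,b)$.

Let $g_r\ge0$ be a unit eigenvector for the largest eigenvalue of the principal submatrix of $L$ on $S_r$, extended by zero. Put $o_r=U^Tg_r$, and $f_i=\sqrt{\mu_r/w_i}\,g_r(i)$ for $i\in S_r$.

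**Theorem 4.1.** *Under a $(\lambda,\nu)$-gap, there is a set $\mathcal G\subseteq[K]$ with $K-|\mathcal G|\lesssim K\bar\phi$ such that:*

- *(i) $3/4\le\|o_r\|^2\le1$ for $r\in\mathcal G$, and $|o_r^To_s|\le1/4$ for distinct $r,s\in\mathcal G$;*
- *(ii)* $\displaystyle\sum_{r\in\mathcal G}\sum_{i\in S_r}\frac{d_i}{\mu_r}\big\|\sqrt{\mu_r/w_i}\,U_i-f_io_r\big\|\lesssim K\bar\phi^{\,\theta}.$

The norms in (ii) are not squared. A Frobenius estimate would give only the exponent $\theta/2$, so Appendix A uses duality with an $\ell_q$ resolvent bound.

We next bound the volume on which $f$ is small. Let $M_r(s)=\mu(\{i\in S_r:f_i<s\})/\mu_r$.

**Lemma 4.2.** *The set $\mathcal G$ can be chosen so that, for all $r\in\mathcal G$ and $0<s\le1$,*
$$M_r(s)\lesssim\frac{w(S_r)}{\mu_r}\,\omega_{a_0}(s)+\phi_r.$$
*If $\tau_i\le\kappa d_i$ for all $i$, then also $M_r(s)\lesssim s^{c/\ln(2+\kappa)}+\phi_r$, with $c=c(\lambda,\nu,b)>0$.*

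The proof, in Appendix B, rests on the fact that $f$ changes by a factor above $R$ across at most $w(S_r)/R$ edges. Appendix C combines the two results to obtain the second part of the next theorem.

**Theorem 4.3.** *There is always a reference system with $\sigma=\sqrt2$ and $\mathcal E\le8K\hat\mu\Psi$, where $\hat\mu=\max_rw(S_r)$. Under a $(\lambda,\nu)$-gap, there is one with $\sigma=\lambda$ and $\mathcal E\lesssim(K\mu_{\max}+\tau(V))\,\omega_b(\varepsilon)$.*

**Lemma 4.4.** *For any reference system and any $X\ge8(1+\alpha)\mathcal E/\sigma^2$, we have $\mu(\mathcal M)\le X+\mu_{\max}\lfloor X/\mu_{\min}\rfloor$.*

Appendix D proves the lemma. Applying it to the two systems of Theorem 4.3 gives our main result.

**Theorem 4.5 (Main Theoretical Result).** *For any graph, corrections $\tau_i\ge0$ and partition $(S_1,\dots,S_K)$, the output of RSC or ISC satisfies*
$$d_{\min}|\mathcal M|\le\mu(\mathcal M)\le X+\mu_{\max}\lfloor X/\mu_{\min}\rfloor\tag{4}$$
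*for each of the following values of $X$.*

- *(i) Without any condition, $X=32(1+\alpha)K\hat\mu\Psi$.*
- *(ii) Under a $(\lambda,\nu)$-gap, for every $0<b<\operatorname{arccosh}(\lambda/\nu)$,*
$$X=C(1+\alpha)\big(K\mu_{\max}+\tau(V)\big)\exp\big(-2\sqrt{b\ln(1/\varepsilon)}\big),$$
*where $C$ depends only on $(\lambda,\nu,b)$.*

The right side of (4) equals $X$ when $X<\mu_{\min}$, and it never exceeds $(1+\mu_{\max}/\mu_{\min})X$.

### 4.2. General Consequences for (DC)SC

**Remark 4.6.** Whenever the RSC bound of [1] is less than $N$, the quantity $X/d_{\min}$ in (i) is at most $33/640$ times that bound. Hence (4) is smaller if $\mu_{\max}\le18\mu_{\min}$ or $X<\mu_{\min}$. Without any such restriction, the bound of [1] is false (Proposition 6.2).

*Proof.* In this range $\tilde d>159/160$, so $32\hat\mu\le32\mu_{\max}/\tilde d\le33\mu_{\max}$. Also $\bar\gamma\ge\tilde d(1-\bar\phi)>\lambda_{K+1}$. Therefore
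$$\Psi\le\frac{1-\bar\gamma}{1-\lambda_{K+1}}\le\frac{1-\tilde d(1-\bar\phi)}{1-\lambda_{K+1}}.\qquad\square$$

Part (ii) answers **Q1**. The next remark shows that its hypothesis places no limit on $d_{\max}/d_{\min}$.

**Remark 4.7.** If $\tau(S_r)\le t\mu_r$ for all $r$ and $\phi_{\max}\le1/2$, then $\lambda_K\ge(1-2\phi_{\max})/(1+t)$. For example, take $\tau=\bar d$, clusters of equal size and volume, and $\nu_{K+1}\le\nu<1/2$. For fixed $\alpha$ and $\nu$, RSC then has $\mu(\mathcal M)/\mu(V)\to0$ as $\phi_{\max}\to0$, uniformly over $K$ and all degree sequences.

*Proof.* If $x$ is constant on each cluster, then $x^T(D-A)x\le2\phi_{\max}x^TDx$ and $x^TWx\le(1+t)x^TDx$. The Courant–Fischer theorem gives the first claim. In the example, $t=1$ and $\tau(V)=K\mu_{\max}=\mu(V)$, so Theorem 4.5(ii) gives the second. $\square$

## 5. Extension of DCSC: Clipped Corrections

The slow rate in Theorem 4.5(ii) comes from nodes whose correction is far larger than their degree. Given $\kappa>0$, **clipped DCSC** replaces each $\tau_i$ by $\min\{\tau_i,\kappa d_i\}$ and then runs RSC or ISC. This takes $O(N)$ additional time.

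**Proposition 5.1.** *Clipping preserves a $(\lambda,\nu)$-gap. Under such a gap, clipped DCSC satisfies (4) with*
$$X=C(1+\alpha)K\mu_{\max}\,\varepsilon^{\,c/\ln(2+\kappa)},$$
*where $C,c>0$ depend only on $(\lambda,\nu)$ and $\varepsilon$ is computed after clipping.*

*Proof.* Decreasing $W$ cannot decrease a positive quotient $x^TAx/x^TWx$, so $\lambda_K$ does not decrease. The matrix $L_0$ is unchanged. Take $b=\frac12\operatorname{arccosh}(\lambda/\nu)$, and insert the second bound of Lemma 4.2 into (14) of Appendix C with $s=\varepsilon^{\theta/2}$ (or $s\to0$ if $\varepsilon=0$). Then apply Lemma 4.4. $\square$

Theorem 6.1 below excludes every polynomial rate for $\tau=\bar d$, so the answer to **Q2** is yes.

## 6. Worst-Case Examples

The next theorem, proved in Appendices E and F, shows that the range of $b$ in Theorem 4.5(ii) cannot be extended past $\operatorname{arccosh}(\lambda/\nu)$.

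**Theorem 6.1.** *Let $t>0$ be rational, let $0<\nu<\lambda<1$ with $\lambda\ge1/(1+t)$, and let $b>\operatorname{arccosh}(\lambda/\nu)$. There is a sequence of graphs that have a $(\lambda,\nu)$-gap for $K=2$ and $\tau=t\bar d$, and whose optimal partitions have $\bar\phi\to0$ and $\mu_{\max}/\mu_{\min}\to1$, on which RSC with exact $K$Means satisfies*
$$\frac{d_{\min}|\mathcal M|}{\mu(V)\,\omega_b(\bar\phi)}\to\infty\qquad\text{and}\qquad|\mathcal M|=\Omega(N).$$
*For ISC, there is likewise a sequence with $K\to\infty$, $\varepsilon\to0$ and $\mu(\mathcal M)/(\mu(V)\omega_b(\varepsilon))\to\infty$, relative to a planted partition with equal volumes.*

This answers **Q3**. Consider all graphs with these parameters $(t,\lambda,\nu)$ whose optimal partition has $\mu_{\max}\le2\mu_{\min}$ and $\bar\phi\le x$. For RSC with exact $K$Means,
$$\sup\frac{\mu(\mathcal M)}{\mu(V)}=\exp\Big(-(2+o(1))\sqrt{\operatorname{arccosh}(\lambda/\nu)\ln(1/x)}\Big)\qquad(x\to0).\tag{5}$$
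The conclusion $|\mathcal M|=\Omega(N)$ also explains why the error is measured by volume: no degree-free bound on $|\mathcal M|/N$ can tend to zero.

The following examples, verified in Appendix G, justify the remaining features of Theorem 4.5.

**Proposition 6.2.** *Each of the following occurs for an exact $K$Means solution and an optimal partition.*

- *(a) There is a regular graph with $48$ nodes and $\bar\phi=0$ on which ISC mis-clusters $24$ nodes for every constant $\tau$. Thus (1) fails, and the additional ISC terms in $\Psi$ and $\varepsilon$ cannot be deleted.*
- *(b) There are regular graphs on which RSC mis-clusters $(1/2-o(1))N$ nodes, while the RSC bound of [1] and $X/d_{\min}$ in Theorem 4.5(i) are both $o(N)$. Thus the second term of (4) cannot be deleted.*
- *(c) For every $\delta>0$, there is a graph with two components of equal volume and with $\lambda_2\ge(1-\delta)\nu_3>0$ for $\tau=\bar d$, on which RSC mis-clusters a quarter of the volume. Thus the gap threshold $\lambda/\nu=1$ cannot be lowered.*

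Example (a) traces to equation (7) of [1]. That equation uses $\|FO-\mathbf G\|_F=\|F-\mathbf GO^T\|_F$ for a non-square matrix $O$, which discards one direction of the embedding.

## 7. Conclusion

We bounded the error of DCSC without a random graph model or any regularity of the degrees, and determined the worst-case rate of RSC up to a factor $1+o(1)$ in the exponent. Three limitations remain.

**Dangling Sets.** Many dangling trees push $\nu_{K+1}$ towards 1 and can destroy the mixed gap. Regularization helps on such graphs [11], but the conductance-optimal partition is then a poor target.

**Secondary Parameters.** We do not claim optimal dependence on the imbalance, on the extra eigenvalue of ISC, or on $\kappa$.

**Other Normalizations.** SCORE-type methods divide by $u_1$ instead of the row norm and are not covered.

## Appendix A. Proof of Theorem 4.1

Let $d_i^{\rm out}$ be the number of neighbors of $i$ outside its own cluster. When working in one cluster $S=S_r$, we drop the index $r$. For functions on $S$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ refer to the probability measure $\pi_i=d_i/\mu$. Unsubscripted norms are Euclidean or operator norms.

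Put $(Px)_i=d_i^{-1}\sum_{j\in S}A_{ij}x_j$. Let $B$ be the principal submatrix of $L$ on $S$, padded with zeros when needed, and let $\rho$ be its largest eigenvalue.

**Step 1: good clusters.** Let $\beta_r$ be the maximum of $\langle x,Px\rangle$ over $\|x\|_2=1$ and $\langle x,1\rangle=0$, with $\beta_r=0$ for a singleton. Define
$$\mathcal G=\{r:\phi_r\le\eta,\ \beta_r\le\nu+\eta\}.$$
The constant $0<\eta\le(\bar\nu-\nu)/2$ will be decreased finitely many times, depending only on $(\lambda,\nu,b)$.

Suppose $j$ clusters have $\beta_r>\nu+\eta$. Their maximizers, rescaled to $D^{1/2}x/\sqrt{\mu_r}$, form an orthonormal family together with $\bar g_1,\dots,\bar g_K$. The trace of $L_0$ on this family is at most the sum of its $K+j$ largest eigenvalues. Hence $K-K\bar\phi+j(\nu+\eta)\le K+j\nu$. With Markov's inequality for the $\phi_r$, this gives $K-|\mathcal G|\le2K\bar\phi/\eta$.

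Now let $r\in\mathcal G$, and write $x=\bar x+x'$ with $\bar x=\langle x,1\rangle$. Since $P1=1-d^{\rm out}/d$,
$$2|\bar x\langle P1,x'\rangle|\le2|\bar x|\sqrt\phi\,\|x'\|_2\le\bar x^2+\phi\|x'\|_2^2.$$
It follows that
$$\langle x,Px\rangle\le\bar\nu\|x\|_2^2+2\langle x,1\rangle^2.\tag{6}$$
As $W\succeq D$, Courant–Fischer shows that the second eigenvalue of $B$ is at most $\bar\nu$. For the same reason, $\lambda_{K+1}\le\nu$.

For $T\subseteq S$ and $x=\mathbf 1_T-\pi(T)$, we also have
$$\frac{|E(T,S\setminus T)|}{\mu}=\langle P1,x^2\rangle-\langle x,Px\rangle\ge(1-\bar\nu)\pi(T)(1-\pi(T))-\phi.\tag{7}$$

**Step 2: higher moments.** Put $q=2/(1-\theta)$. Hölder's inequality gives
$$\mu^{-1}\sum_{i\in S}d_i^{\rm out}h_i^2\le\phi^\theta\|h\|_q^2.\tag{8}$$

**Claim.** *If $h,\xi\ge0$ and $\bar\lambda h\le Ph+\xi$ on $S$, then $\|h\|_q\lesssim\|h\|_1+\|\xi\|_q$.*

*Proof.* Regard $\cosh(\theta v)$ as a function of $\cosh v$. Its derivative $\theta\sinh(\theta v)/\sinh v$ lies in $(0,1)$ and decreases for $v>0$, because $v\coth v$ increases. The tangent line at $v=a$ therefore gives $A_0,A_1>0$ such that
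$$\cosh(\theta v)\le A_0+A_1\cosh v\quad\text{for all }v,\qquad A_0\bar\nu+A_1=\bar\nu\cosh\bar b.$$
Let $y=h^{q/2}$ and $v=\ln(y_i/y_j)$. Then
$$h_i^{q-1}h_j+h_j^{q-1}h_i=2y_iy_j\cosh(\theta v)\le2A_0y_iy_j+A_1(y_i^2+y_j^2).$$
The inequality between the outer terms also holds if $y_iy_j=0$. Summing over the edges in $S$ and using (6),
$$\langle h^{q-1},Ph\rangle\le\bar\nu\cosh\bar b\,\|h\|_q^q+2A_0\|h\|_{q/2}^q.$$
Pair the hypothesis with $h^{q-1}$, and interpolate $\|h\|_{q/2}$ between $\|h\|_1$ and $\|h\|_q$. For $h\ne0$ this yields
$$0<\bar\lambda-\bar\nu\cosh\bar b\le2A_0\big(\|h\|_1/\|h\|_q\big)^{q/(q-1)}+\|\xi\|_q/\|h\|_q.$$
One of the two ratios is thus bounded below. $\square$

**Step 3: $\rho\ge\bar\lambda$.** For $y$ supported on $S$, Cauchy–Schwarz at each node outside $S$ gives
$$\|(L-B)y\|^2\le\sum_{i\in S}d_i^{\rm out}y_i^2/w_i.\tag{9}$$
Let $Q=D^{1/2}W^{-1/2}U$ and $\Delta=\lambda-\nu$. We have $\|Q\|\le1$, $Q^TL_0Q=\Lambda$ and $L_0\preceq\nu I+U_0U_0^T$. Hence all singular values of the square matrix $U_0^TQ$ are at least $\sqrt\Delta$. By (3), $\|Q^T\bar g\|\ge\sqrt\Delta/2$ for small $\eta$.

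Put $z=W^{-1/2}D^{1/2}\bar g$, so that $\|z\|\le1$ and $U^Tz=Q^T\bar g$. By induction, $0\le(B^kz)_i\le\sqrt{w_i/\mu}$ for all $k$. Telescoping and (9) give $\|L^nz-B^nz\|\le n\sqrt\phi$. Therefore
$$\lambda^n\sqrt\Delta/2\le\|L^nz\|\le\rho^n+n\sqrt\eta.$$
Choose $n$ with $\lambda^n\sqrt\Delta/2>\bar\lambda^n$, and then take $\eta$ small. This gives $\rho\ge\bar\lambda$.

**Step 4: part (i).** The Perron equation and its normalization read
$$\sum_{j\in S}A_{ij}f_j=\rho w_if_i,\qquad\sum_{i\in S}w_if_i^2=\mu.\tag{10}$$
Thus $\bar\lambda f\le Pf$ and $\|f\|_2\le1$, and the Claim gives $\|f\|_q\lesssim1$. By (8), (9) and $\lambda_{K+1}\le\nu$,
$$1-\|o_r\|^2=\|(I-UU^T)g_r\|^2\le\frac{\|(L-\rho I)g_r\|^2}{(\bar\lambda-\nu)^2}\lesssim\phi_r^\theta.$$
The implied constant here does not depend on $\eta$. Since $o_r^To_s=-g_r^T(I-UU^T)g_s$ for $r\ne s$, part (i) follows for small $\eta$.

Let $Z=U-\sum_{r\in\mathcal G}g_ro_r^T$. By Step 1 and Jensen's inequality, $\|Z\|_F^2=K-\sum_{r\in\mathcal G}\|o_r\|^2\lesssim K\bar\phi^\theta$. Using (8) again,
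$$\sum_{j\in V}\frac{d_j^{\rm out}}{w_j}\|U_j\|^2\le2\sum_{r\in\mathcal G}\sum_{j\in S_r}\frac{d_j^{\rm out}f_j^2}{\mu_r}+2\|Z\|_F^2\lesssim K\bar\phi^\theta.\tag{11}$$

**Step 5: part (ii).** The contribution of $S$ to (ii) is the Frobenius product $\langle\Xi,Z_S\rangle_F$, where $\Xi$ has rows $d_i\tilde Z_i/\sqrt{\mu w_i}$. Note that $\|\Xi\|_F\le1$ and $Z_S=(I-gg^T)U_S$. On $g^\perp$, the eigenvalues of $B$ are at most $\bar\nu$. We can therefore solve, column by column,
$$H\Lambda-BH=(I-gg^T)\Xi,\qquad g^TH=0,\qquad\|H\|_F\le1/(\lambda-\bar\nu).$$
Put $h_i=\sqrt{\mu/w_i}\,\|H_i\|$. Taking row norms in the equation gives $\lambda h\le Ph+1+f$. Also $\|h\|_2\le\|H\|_F$, so the Claim gives $\|h\|_q\lesssim1$.

Since $U_S\Lambda-BU_S=L_{S,V\setminus S}U_{V\setminus S}$,
$$\begin{aligned}\langle\Xi,Z_S\rangle_F&=\langle H,Z_S\Lambda-BZ_S\rangle_F=\langle H,L_{S,V\setminus S}U_{V\setminus S}\rangle_F\\&\le\frac12\sum_{i\in S,\,j\notin S}A_{ij}\Big(\frac{h_i^2}{\mu}+\frac{\|U_j\|^2}{w_j}\Big).\end{aligned}$$
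Sum over $r\in\mathcal G$. The first terms total $\lesssim K\bar\phi^\theta$ by (8), and so do the second terms by (11). $\square$

## Appendix B. Proof of Lemma 4.2

Keep the notation of Appendix A, and put $\chi=w(S)/\mu\ge1$. By (10), a node $i$ has at most $w_i/R$ neighbors $j\in S$ with $f_j>Rf_i$. (It has none if $f_i=0$.) Call such edges *$R$-steep*. There are at most $\chi\mu/R$ of them.

**Step 1: a coarse recursion.** By (6) and (10), $\bar\lambda\le\rho=\langle f,Pf\rangle\le\bar\nu+2\|f\|_1^2$. Put $s_*=\sqrt{(\bar\lambda-\bar\nu)/8}$. Then
$$2s_*\le\|f\|_1\le s_*+\sqrt{1-M(s_*)},$$
so $1-M(s_*)\ge s_*^2$.

Let $s\le s_*$, $R\ge1$ and $T=\{f<s/R\}$. An edge from $T$ to $S\setminus T$ either ends in $\{s/R\le f<s\}$ or is $R$-steep. With $c_0=(1-\bar\nu)s_*^2$, inequality (7) gives
$$(1+c_0)M(s/R)\le M(s)+\phi+w(T)/(R\mu).\tag{12}$$

If $\tau_i\le\kappa d_i$, take $R=2(1+\kappa)/c_0$. The last term is then at most $c_0M(s/R)/2$. Iterating gives $M(s_*R^{-k})\le(1+c_0/2)^{-k}+2\phi/c_0$, which proves the second assertion.

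In general, (12) gives $M(s_*R^{-k})\le(1+c_0)^{-k}+(\phi+\chi/R)/c_0$. Fix $a_1\in(a_0,a)$ and $m_0>0$ such that
$$\gamma:=1-(\bar\nu+2m_0)\cosh a_1>0.$$
Take $R=3\chi/(c_0m_0)$, $\eta\le c_0m_0/3$ and a large constant $k$. We obtain $s_0\in(0,1)$ with $M(s_0)\le m_0$ and $u_0:=\ln(1/s_0)\lesssim1+\ln\chi$.

**Step 2: a sharp recursion.** Let $s\le s_0$, $R\ge1$ and $n\ge1$. Put $T_k=\{f<sR^{-k}\}$ for $0\le k\le n$. Set $x_i=0$ outside $T_0$. Otherwise set $x_i=e^{a_1k}$, where $k\le n$ is the largest index with $i\in T_k$.

Along a non-steep edge inside $T_0$, this index changes by at most one. So on such an edge $x_i^2+x_j^2\le2x_ix_j\cosh a_1$. Every other edge at a node of $T_1$ is steep or leaves $S$. Hence
$$\|x\|_2^2\le\cosh a_1\,\langle x,Px\rangle+M(s)+e^{2a_1n}(\phi+2\chi/R).$$
By (6) and Cauchy–Schwarz, $\langle x,Px\rangle\le(\bar\nu+2m_0)\|x\|_2^2$. Also $\|x\|_2^2\ge e^{2a_1n}M(sR^{-n})$. Therefore
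$$\gamma M(sR^{-n})\le e^{-2a_1n}M(s)+\phi+2\chi/R.\tag{13}$$

**Step 3: iteration.** Fix $n$ so large that $\zeta=e^{-2a_0n}$ satisfies $e^{-2a_1n}\le\gamma\zeta/2$. Define $s_k=s_{k-1}\zeta^{kn}$. Applying (13) with $R=\zeta^{-k}$ gives, by induction,
$$M(s_k)\le(4\chi\zeta^k+2\phi)/\gamma,\qquad\ln(s_0/s_k)=a_0n^2k(k+1).$$
For $u\ge u_0$, take the last $k$ with $s_k\ge e^{-u}$. Then $a_0n^2(k+2)^2>u-u_0$, so
$$M(e^{-u})\lesssim\chi\exp\big(-2\sqrt{a_0(u-u_0)_+}\big)+\phi.$$
This also holds trivially for $u<u_0$.

The first assertion, at $s=e^{-u}$, is trivial if $u<1$ or $\ln\chi>2\sqrt{a_0u}$. Otherwise $u_0\lesssim\sqrt u$, and it follows from $\sqrt{(u-u_0)_+}\ge\sqrt u-u_0/\sqrt u$. $\square$

## Appendix C. Proof of Theorem 4.3

**First system.** Let $Y=UU^T$ for RSC, and $Y=\sum_{k\le K+1}(|\lambda_k|/\lambda_1)u_ku_k^T$ for ISC. The normalized rows of $Y$ are an isometric copy of the $\tilde F_i$. Take $\mathcal G=[K]$ and the orthonormal points $p_r=W^{1/2}\mathbf 1_{S_r}/\sqrt{w(S_r)}$. They satisfy $\sum_rp_r^TLp_r=K\bar\gamma$.

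We may assume that the first denominator $\Delta'$ in $\Psi$ is positive. Comparing eigenvalues gives $I-Y\preceq(\lambda_1I-L)/\Delta'$. Hence
$$\Big\|Y-\sum_rp_rp_r^T\Big\|_F^2=\|Y\|_F^2-K+2\sum_rp_r^T(I-Y)p_r\le2K\Psi.$$
For $i\in S_r$, (2) gives $d_i\|\tilde Y_i-p_r\|^2\le4\hat\mu\|Y_i-p_r(i)p_r\|^2$. Summing gives $\mathcal E\le8K\hat\mu\Psi$.

**Second system.** Take $\mathcal G$ from Theorem 4.1 and Lemma 4.2. Let $y_r=o_r$ for RSC and $y_r=(\Lambda o_r,0)$ for ISC, and put $p_r=\tilde y_r$. Then $\lambda/2\le\|y_r\|\le1$. Theorem 4.1(i) implies $\|xo_r-x'o_s\|\ge1$ for $r\ne s$ and scalars $x,x'\ge1$. So the separation is at least $\lambda$.

For $i\in S_r$, put $e_i=\sqrt{\mu_r/w_i}\,F_i-f_iy_r$. By Cauchy–Schwarz,
$$\sum_r\sum_{i\in S_r}\frac{d_i}{\mu_r}\sqrt{\mu_r/w_i}\,|u_{K+1}(i)|\le\sum_r\|u_{K+1}|_{S_r}\|\le\sqrt K.$$
With Theorem 4.1(ii), this gives $\sum_{r\in\mathcal G}\sum_{i\in S_r}(d_i/\mu_r)\|e_i\|\lesssim K\varepsilon^\theta$ for both algorithms.

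We always have $\|\tilde F_i-p_r\|\le2$. If $f_i\ge s$, then (2) gives $\|\tilde F_i-p_r\|^2\le8\|e_i\|/(\lambda s)$. Thus, for $0<s\le1$,
$$\mathcal E\lesssim\sum_{r\in\mathcal G}\mu_rM_r(s)+K\mu_{\max}\varepsilon^\theta/s.\tag{14}$$
The last term includes the clusters outside $\mathcal G$.

Take $s=\varepsilon^{b/a_0}$, or let $s\to0$ if $\varepsilon=0$. By Lemma 4.2,
$$\mathcal E\lesssim w(V)\,\omega_b(\varepsilon)+K\mu_{\max}\,\varepsilon^{\theta-b/a_0}.$$
Since $\theta>b/a_0$, the last power is $\lesssim\omega_b(\varepsilon)$. Finally, $w(V)\le K\mu_{\max}+\tau(V)$. $\square$

## Appendix D. Proof of Lemma 4.4

Assume $\mathcal G\ne\emptyset$, since otherwise $X\ge\mu(V)$. Using the center $p_r$ for $r\in\mathcal G$ and the center $0$ otherwise shows that $(S_1,\dots,S_K)$ has cost at most $\mathcal E$. So the output, with centers $c_k$, has cost at most $\alpha\mathcal E$.

Let $\psi(k)\in\mathcal G$ index a reference point nearest to $c_k$, and put $\mathcal N=\bigcup_k(C_k\setminus S_{\psi(k)})$. If $i\in C_k\cap S_r$ with $r\in\mathcal G$ and $r\ne\psi(k)$, then
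$$\sigma^2/4\le\|c_k-p_r\|^2\le2\|\tilde F_i-c_k\|^2+2\|\tilde F_i-p_r\|^2.$$
Summing with weights $d_i$, and adding the clusters outside $\mathcal G$, gives $\mu(\mathcal N)\le X$.

Suppose $\psi$ misses $j$ values in $[K]$. The corresponding clusters lie in $\mathcal N$, so $j\le\lfloor X/\mu_{\min}\rfloor$. Changing $\psi$ at $j$ arguments makes it a bijection. A change at $k$ adds at most the set $C_k\cap S_{\psi(k)}$ to the mis-clustered nodes, and this set has volume at most $\mu_{\max}$. $\square$

## Appendix E. Two Tools for the Examples

Auxiliary symbols in Appendices E–G are independent of those in Appendices A–D.

A **template** is a symmetric nonnegative rational matrix $(c_{kl})$ with positive row sums $m_k$, together with positive rationals $s_k$.

**Lemma E.1.** *For every template and $\xi>0$, there are a simple graph with node classes $V_k$ and a constant correction $\tau$ with the following properties.*

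- *The sizes $|V_k|$ are proportional to $s_k$, and nodes of $V_k$ have degree $\tau m_k/s_k$. In particular, $\mu(V_k)$ is proportional to $m_k$, and $\tau/\bar d=\sum s_k/\sum m_k$.*
- *The normalized class indicators span an invariant subspace, on which $L_0$ and $L$ have entries $c_{kl}/\sqrt{m_km_l}$ and $\hat L_{kl}=c_{kl}/\sqrt{(m_k+s_k)(m_l+s_l)}$.*
- *All other eigenvalues of $L_0$ and $L$ are at most $\xi$.*

*Proof.* Take disjoint sets $I_k$ of sizes $Zs_k\ge2$, for a suitable integer $Z$, and let $\mathcal I$ be their union. For distinct $i\in I_k$ and $j\in I_l$, put $p_{ij}=\eta c_{kl}/(s_ks_l)$, multiplied by $|I_k|/(|I_k|-1)$ if $k=l$. Put $p_{ii}=0$. Choose a rational $\eta>0$ so that all $p_{ij}\le1$, and let $Q\ge2$ be a common denominator of the $p_{ij}$.

The nodes are the triples $(i,y,u)\in\mathcal I\times\mathbb Z_Q^h\times\mathbb Z_Q$, and $V_k$ consists of those with $i\in I_k$. Join $(i,y,u)$ to $(j,y',u')$ when
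$$(y\cdot y'+u+u')\bmod Q\in\{0,\dots,Qp_{ij}-1\}.$$
With $\tau=\eta ZQ^{h+1}$, each node of $V_k$ has exactly $\tau c_{kl}/s_k$ neighbors in $V_l$. This proves the first two properties.

Expand the adjacency rule in the characters of $\mathbb Z_Q$. The trivial character contributes $(p_{ij})\otimes\mathbf 1\mathbf 1^T$. Since $(p_{ij})$ is a block-constant matrix minus a nonnegative diagonal one, this form is nonpositive on vectors with zero sum on each class.

For a character $\chi$ of order $o\ge2$, the matrix $(\chi(yy'))_{y,y'\in\mathbb Z_Q}$ has norm $Q/\sqrt o$. So the other characters contribute a matrix of norm at most $|\mathcal I|Q^{h+2}2^{-h/2}$. All degrees are $\Theta(Q^h)$, so a large $h$ gives the third property. $\square$

**Lemma E.2.** *If a partition $(S_r)$ has $\delta:=32K\bar\phi/(1-\nu_{K+1})<1$, then every optimal partition can be numbered so that $\mu(\hat S_r\triangle S_r)\le\delta\mu_r$ for all $r$.*

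*Proof.* For each of the two partitions, consider the projector onto the span of its vectors $\bar g_r$. By (3), each projector is within squared Frobenius distance $\delta/16$ of $U_0U_0^T$. They are therefore within squared distance $\delta/4$ of each other. So $\mathbf 1_{S_r}$ differs from its volume-weighted averages on the optimal parts by at most $\delta\mu_r/4$ in squared degree-weighted norm.

Let $T_r$ be the union of the optimal parts that have more than half their volume in $S_r$. On $T_r\triangle S_r$ the difference is at least $1/2$, so $\mu(T_r\triangle S_r)\le\delta\mu_r$. The $K$ sets $T_r$ are nonempty and disjoint, so each is a single part. $\square$

## Appendix F. Proof of Theorem 6.1

The template is a path joining two heavy cores, with a narrow neck in the middle. Low-degree classes next to the right core damp its influence, so that one class on the right follows the left core.

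**Construction.** Choose rationals $\lambda'\in(\lambda,1)$ and $x=e^{-2a}\in(0,1)$ such that
$$\nu':=1/\cosh a<\nu,\qquad b_0:=\operatorname{arccosh}(\lambda'/\nu')<b.$$
Fix $b_1\in(b_0,b)$. For $n\to\infty$, put
$$p=\lfloor an^2/(2b_1)\rfloor,\qquad\ell=2p+1,\qquad v=\ell-n,\qquad\delta=n^{-6}.$$
The classes are $0,\dots,\ell$. The nonzero weights are $c_{00}=c_{\ell\ell}=1$ and $c_{k,k+1}=c_{k+1,k}=\delta x^{\min\{k,2p-k\}}$. Set
$$s_0=s_\ell=1/\lambda'-m_0,\qquad s_k=\delta m_k\ \ (0<k<v),\qquad s_k=n^{-2}\ \ (v<k<\ell).$$
Define $s_v$ by $\sum s_k=t\sum m_k$. Then $s_v\to2(1+t-1/\lambda')>0$.

Apply Lemma E.1 with $\xi=\nu'$. We get $\tau=t\bar d$. For large $n$, the class $V_v$ contains $\Omega(N)$ nodes, all of minimum degree.

The planted partition cuts between classes $p$ and $p+1$. Its parts have equal volume and conductance $\phi=\Theta(\delta x^p)$, so $\ln(1/\phi)\sim a^2n^2/b_1$. Consequently,
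$$\frac{\mu(V_v)}{\mu(V)}=e^{-(2+o(1))an},\qquad\omega_b(2\phi)=e^{-(2+o(1))an\sqrt{b/b_1}}=o\Big(\frac{\mu(V_v)}{\mu(V)}\Big).\tag{15}$$

**Spectrum.** On the interior classes $1,\dots,\ell-1$, the template matrix of $L_0$ is a weighted path. Its weights equal $\sqrt x/(1+x)=\nu'/2$, except for the smaller weight $x/(1+x)$ at the neck. Its norm is thus at most $\nu'$, and interlacing gives $\nu_3\le\nu'$.

The interior block $J$ of $\hat L$ is entrywise smaller, so $\|J\|\le\nu'$. Moreover, $\hat L$ is within $n^{-3}$ of $\operatorname{diag}(\lambda',J,\lambda')$ in norm. Hence $\lambda_1,\lambda_2=\lambda'+O(n^{-3})$, and the graph has a $(\lambda,\nu)$-gap.

Let $\hat U$ hold the two leading eigenvectors of $\hat L$, and put $R(z)=(zI-J)^{-1}$. Solving the eigenvalue equation on the interior shows that the interior part of $\hat U$ has norm $O(n^{-3})$. So the rows $\hat U_0$ and $\hat U_\ell$ are asymptotically orthonormal. The same equation gives
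$$\hat U_{vj}=\Gamma_0(\lambda_j)\hat U_{0j}+\Gamma_\ell(\lambda_j)\hat U_{\ell j},\qquad\Gamma_0=R_{v1}\hat L_{10},\quad\Gamma_\ell=R_{v,\ell-1}\hat L_{\ell-1,\ell}.\tag{16}$$
We estimate these coefficients for $z=\lambda'+O(n^{-3})$. The series $R(z)=\sum_kJ^k/z^{k+1}$ is a sum over walks with nonnegative weights. Write $R^{[i,j]}$ for the resolvent of $J$ restricted to the classes $i,\dots,j$.

**Influence of the right core.** Splitting walks at last visits gives
$$R_{v,\ell-1}=R_{vv}\prod_{k=v}^{\ell-2}J_{k,k+1}\,R^{[k+1,\ell-1]}_{k+1,k+1}.$$
Each diagonal factor is at most $1/(z-\nu')$. In this range, $J_{k,k+1}\le n^2c_{k,k+1}\le x^{2p-k}$. Hence
$$\Gamma_\ell\le x^{n(n-1)/2}e^{O(n)}=e^{-an^2+O(n)}.$$

**Influence of the left core.** Keeping only some of the walks gives
$$R_{1v}\ge R^{[1,p]}_{1,p}\;J_{p,p+1}\;R^{[p+1,v-1]}_{p+1,v-1}\;J_{v-1,v}\,/z.$$
Both segments have the constant weight $y=\nu'/(2+2\delta)$. Write $z=2y\cosh\beta$, so that $\beta\to b_0$. For such a path with $k$ vertices, the corner entry of the resolvent is
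$$\frac{\sinh\beta}{y\sinh((k+1)\beta)}=\Omega(e^{-k\beta}).$$
The two segments have fewer than $2p$ vertices in total. The factors $\hat L_{10}$, $J_{p,p+1}$ and $J_{v-1,v}$ are at least $e^{-O(n)}$. Therefore
$$\Gamma_0\ge e^{-(b_0/b_1+o(1))an^2},\qquad\text{so}\qquad\Gamma_\ell=o(\Gamma_0).$$

By Cramer's rule, $\Gamma_0(z)$ is a constant times $\det(zI-J_{[v+1,\ell-1]})/\det(zI-J)$. Its logarithmic derivative is $O(\ell)=O(n^2)$, so $\Gamma_0(\lambda_1)/\Gamma_0(\lambda_2)\to1$. Now (16) gives $\hat U_v=\Gamma_0(\lambda_1)(\hat U_0+o(1))$. *The normalized rows of $V_v$ are thus within $o(1)$ of those of $V_0$.*

**Clustering.** Each core holds a fraction $1/2-o(1)$ of the volume, so the optimal cost is $o(\mu(V))$. Each core therefore has a center within $o(1)$ of its row, and these two centers are distinct. An exact solution assigns every node to a nearest center, so it puts $V_v$ with $V_0$.

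By Lemma E.2, an optimal partition agrees with the planted one outside volume $O(\phi)\mu(V)=o(\mu(V_v))$. Hence $d_{\min}|\mathcal M|\ge(1-o(1))\mu(V_v)$. Since $\bar\phi_2(G)\le\phi$, (15) proves the claims for RSC. Consecutive values of $\ln(1/\phi)$ have ratio tending to 1, so (5) follows as well.

**ISC.** For each $n$, take $K/2$ disjoint copies of the graph, each with its planted partition. The gap and $\bar d$ are unchanged. Up to a rotation, the first $K$ coordinates place each copy in its own plane, with rows $(\lambda_1u_1(i),\lambda_2u_2(i))$ computed from a single copy. The ratio of these two eigenvalues tends to 1.

In all but $\sqrt K$ copies, the entries of $u_{K+1}$ are at most $K^{-1/4}$ in absolute value. Choose $K$ so large that this changes their normalized rows by $o(1)$, and that $\varepsilon\le2\phi$.

The optimal cost is again $o(\mu(V))$. So in a fraction $1-o(1)$ of the copies, each core has a center within $1/10$ of all its rows. In these copies, no node of $V_v$ shares a cluster with a node of $V_\ell$. One of the two classes is therefore entirely mis-clustered, and (15) applies. $\square$

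## Appendix G. Proof of Proposition 6.2

In each example, some optimal $K$Means solution keeps equal rows together, and we consider such a solution. Merging two points of weights $x,y$ at distance $r$ costs $xyr^2/(x+y)$.

**(a)** Take $K=3$ and the disjoint union of two copies of $K_8$ with the Cartesian product $K_2\square K_4\square K_4$. This graph is $7$-regular, and its leading adjacency eigenvalues are $7,7,7,5,3$. Up to rotation, the normalized ISC rows are $(7e_1\pm5e_4)/\sqrt{74}$, with $16$ nodes each, and $e_2,e_3$, with $8$ nodes each.

After dividing by the degree, merging the two cliques costs $8$. The other possible merges cost $32/3$ and $400/37$. So the cliques are merged, the large component is halved, and $|\mathcal M|=24$. The last fraction in (1) equals $\tau/(4+\tau)$, so (1) gives $|\mathcal M|<4$ at $\tau=10^{-4}$. At this $\tau$ we also have $\bar\gamma=\lambda_1$ and $\lambda_3>\nu_4$, so Theorem 4.5 without the additional terms would give $X=0$.

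**(b)** Take $K=4$, a small rational $\delta$, and six classes. Let $m_1=\dots=m_4=1$, $m_5=m_6=\delta^3$ and $s_k=\delta m_k$. The off-diagonal weights are $c_{12}=c_{34}=1/2$ and $c_{23}=\delta$, and the diagonal makes up the row sums. Lemma E.1 with $\xi=1/4$ gives a regular graph with $\tau=\delta\bar d$ and $\nu_5\le1/4$.

The partition $\{1,2\},\{3,4\},\{5\},\{6\}$ has $\bar\phi=\delta/4$. By Lemma E.2, it agrees with an optimal one outside $O(\delta)N$ nodes. Both quantities in the statement are $O(\delta)N$.

The rows of the first four classes have directions $(1,\pm1)$ and $(1,\pm y)$, where $y=1-2\delta+O(\delta^2)$. Merging any two of them costs $\Omega(\delta^2)\mu(V)$. Separating all four, and attaching the two small classes anywhere, costs $O(\delta^3)\mu(V)$. So all four are separated, and $(1/2-O(\delta))N$ nodes are mis-clustered.

**(c)** We may assume that $\delta<1/3$ is rational. Take $K=2$, the weights $c_{11}=c_{22}=3/4$, $c_{12}=1/4$ and $c_{33}=2$, and $(s_1,s_2,s_3)=(\delta,\delta,4-2\delta)$. Apply Lemma E.1 with $\xi=1/4$. Then $\tau=\bar d$, $\nu_3=1/2$, and
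$$(\lambda_1,\lambda_2,\lambda_3)=\Big(\frac1{1+\delta},\ \frac1{2+2\delta},\ \frac1{3-\delta}\Big).$$
The normalized rows are $(1,\pm1)/\sqrt2$ and $0$, with volumes in the ratio $1:1:2$. In these units, merging the first two costs $1$, while merging one of them with the third costs $2/3$. Hence a quarter of the volume is mis-clustered. $\square$

## References

[1] W. Li, X. Li, M. Qin, C. Zhang, W. Zhang, Y. Zhong, J. Hou. Revisiting degree-corrected spectral clustering: a condition-free spectral analysis and extension. arXiv:2607.21435, 2026.

[2] A. Ng, M. Jordan, Y. Weiss. On spectral clustering: analysis and an algorithm. NeurIPS, 2001.

[3] T. Qin, K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. NeurIPS, 2013.

[4] H. Qing, J. Wang. An improved spectral clustering method for community detection under the degree-corrected stochastic blockmodel. arXiv preprint, 2020.

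[5] K. Chaudhuri, F. Chung, A. Tsiatas. Spectral clustering of graphs with general degrees in the extended planted partition model. COLT, 2012.

[6] A. Joseph, B. Yu. Impact of regularization on spectral clustering. Annals of Statistics 44(4), 2016.

[7] R. Peng, H. Sun, L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! COLT, 2015.

[8] T. Mizutani. Improved analysis of spectral algorithm for clustering. arXiv:1912.02997.

[9] P. Macgregor, H. Sun. A tighter analysis of spectral clustering, and beyond. ICML, 2022.

[10] G. Tyler, L. Zanetti. An improved and generalised analysis for spectral clustering. arXiv:2511.23261.

[11] Y. Zhang, K. Rohe. Understanding regularized spectral clustering via graph conductance. NeurIPS, 2018.

[12] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA, 2021.

[13] M. Keller, F. Pogorzelski. Agmon estimates for Schrödinger operators on graphs. arXiv:2104.04737.

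[14] B. Hua, Z. Lu. Graphs with positive spectrum. arXiv:2005.07985.
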